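\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\KG}{\mathbf{K}\mathsf{G}}
\newcommand{\KinvG}{\mathbf{K}\mathsf{G}_{\mathsf{inv}}}
\newcommand{\pspace}{\mathsf{PSPACE}}
\newcommand{\nexp}{\mathsf{NEXPTIME}}
\newcommand{\conexp}{\mathsf{coNEXPTIME}}
\newcommand{\invol}{{\sim}}
\newcommand{\Cmc}{\mathcal{C}}
\newcommand{\Xmc}{\mathcal{X}}
\newcommand{\Ball}{\mathsf{B}}
\newcommand{\Acc}{\mathsf{Acc}}
\DeclareMathOperator{\dom}{dom}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{convention}{Convention}
\title{A Growth Gap and a Complexity Dichotomy for\\ Rational Piecewise Linear Expansions of\\ G\"odel Modal Logic with Involution}
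\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the expansions of $\KinvG$, the G\"odel modal logic with the negation $1-x$, by finitely many piecewise linear connectives with rational coefficients. The connectives may have any arity and need not be continuous or monotone. We show that validity in every such expansion, over all fuzzy or over all crisp frames, is $\pspace$-complete or $\conexp$-complete. It is $\conexp$-complete if the algebra of truth values defines a \emph{stack} in first-order logic with parameters, and $\pspace$-complete otherwise. A stack is a non-empty set with two injections into itself that have disjoint images. The main tool is a growth gap: the orbits of finitely many affine bijections between subintervals of $[0,1]$ grow at most quasi-polynomially, unless two compositions of these maps and their inverses send an interval onto disjoint parts of itself. The method also determines the complexity of the first-order theory of every expansion of $\langle[0,1],\leq\rangle$ by finitely many rational semilinear relations.
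\end{abstract}

\section{Introduction}

Some statements about belief only compare degrees, as in \emph{`I am more confident that the train is late than that it is cancelled'}. Others transform a degree first. One may discount a report, as in \emph{`I trust the rumour half as much as you do'}. One may ask for a margin, as in \emph{`rain is clearly more likely than snow'}. Two people may also disagree on the degree at which a statement and its negation are balanced.

Statements of the first kind are the subject of G\"odel modal logic $\KG$, whose connectives on $[0,1]$ refer only to the order:
\begin{equation}\label{equ:G}
a\wedge b=\min(a,b),\qquad a\rightarrow b=\begin{cases}1&\text{if }a\leq b,\\ b&\text{otherwise.}\end{cases}
\end{equation}
Statements of the second kind need connectives that do some arithmetic. A basic one is the involution $\invol a=1-a$. B\'ilkov\'a, Ferguson, and Kozhemiachenko~\cite{BFK} added it to $\KG$ and proved that the resulting logic $\KinvG$ is still $\pspace$-complete.

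We ask which other connectives can be added at no cost, and what the remaining ones cost. We answer both questions for all finite sets of piecewise linear connectives with rational coefficients. We first describe the earlier work.

\paragraph{G\"odel modal logics}
Caicedo, Metcalfe, Rodr\'iguez, and Rogger~\cite{CMRR} proved that $\KG$ is $\pspace$-complete over crisp and over fuzzy frames, as an instance of a general theorem on order-based connectives. The involution is outside the scope of that theorem, and \cite{BFK} treats it by closing finite sets of truth values under $1-x$. This works because the orbits of $\invol$ are finite. A second involution can already produce infinite orbits.

\paragraph{Fuzzy description logics and linear arithmetic}
Piecewise linear connectives underlie H\"ahnle's reduction of many-valued reasoning to mixed integer programming~\cite{Haehnle}. In description logics they appear as concept modifiers~\cite{TM,Straccia}. For \L{}ukasiewicz and Abelian modal logics, linear programming gives $\conexp$ upper bounds (see~\cite{DMS}). On the other hand, G\"odel $\mathcal{ALC}$ with involution~\cite{BDP} and non-expansive fuzzy $\mathcal{ALC}$, which has constant shifts~\cite{GSW}, are no harder than classical $\mathcal{ALC}$ in the presence of terminologies. These results do not locate the boundary between cheap and expensive connectives.

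\paragraph{Maps of the interval}
The boundary turns out to be dynamical. In dimension one, positive entropy is known to come from horseshoes, both for single maps~\cite{MS} and for the pseudogroups of foliations~\cite{GLW}. Growth is related to invariant measures in~\cite{Plante} and to a hierarchy of levels in~\cite{CC}. Navas~\cite{Navas} excluded intermediate growth for groups of $C^{1+\alpha}$ diffeomorphisms of the interval. We borrow the ideas of horseshoes, invariant measures, and levels. For a $\pspace$ algorithm, however, we need an explicit bound on the orbits of \emph{partial} maps, and subexponential growth is not enough. We are not aware of an earlier bound of this kind.

\paragraph{Contributions and plan of the paper}
Our main result is a dichotomy between $\pspace$-completeness and $\conexp$-completeness for all expansions of $\KinvG$ by finitely many rational piecewise linear connectives (Theorem~\ref{thm:main}). It concerns the standard semantics, where infima need not be attained, and it does not assume additional truth constants. Its $\pspace$ side contains the result of~\cite{BFK} as well as logics whose algebra of truth values is not locally finite. The proof rests on a gap between quasi-polynomial and exponential growth for finite systems of partial affine maps of $[0,1]$ (Theorem~\ref{thm:gap}).

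Section~\ref{sec:language} defines the logics and states the dichotomy. Section~\ref{sec:gap} proves the growth gap. In Section~\ref{sec:structure}, we show that connectives of arbitrary arity either contain a piece of addition or reduce to a system of affine maps. Section~\ref{sec:complexity} derives the complexity bounds and a parallel dichotomy for first-order theories. Section~\ref{sec:conclusion} lists open questions.

\section{Language and standard semantics}\label{sec:language}

We write $I=[0,1]$. A subset of $\mathbb{R}^n$ is \emph{semilinear} if it is defined by a Boolean combination of linear inequalities. It is \emph{rational} if the coefficients can be chosen rational. A \emph{rational piecewise linear connective} is a map $f:I^n\to I$, $n\geq0$, with a rational semilinear graph. For a finite set $\Cmc$ of such connectives, the formulas of $\KinvG(\Cmc)$ are
\[
\phi::=p\mid\invol\phi\mid(\phi\wedge\phi)\mid(\phi\rightarrow\phi)\mid f(\phi,\ldots,\phi)\mid\Box\phi\mid\lozenge\phi\qquad(f\in\Cmc).
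\]

\begin{definition}[Semantics]
A \emph{fuzzy frame} consists of a set $W\neq\varnothing$ and a map $R:W\times W\to I$. It is \emph{crisp} if $R$ takes only the values $0$ and $1$. A \emph{model} also assigns a value $v(p,w)\in I$ to every variable at every state. Connectives are evaluated pointwise, using~\eqref{equ:G} and $\invol a=1-a$, and
\[
v(\Box\phi,w)=\inf_{w'\in W}\bigl(R(w,w')\rightarrow v(\phi,w')\bigr),\qquad
v(\lozenge\phi,w)=\sup_{w'\in W}\bigl(R(w,w')\wedge v(\phi,w')\bigr).
\]
A formula is \emph{true} at $w$ if its value there is $1$. It is \emph{valid} over a class of frames if it is true at all states of all models on these frames.
\end{definition}

\begin{convention}
We use $\phi\vee\chi:=\invol(\invol\phi\wedge\invol\chi)$, $\phi\leftrightarrow\chi:=(\phi\rightarrow\chi)\wedge(\chi\rightarrow\phi)$, $\mathbf{0}:=\invol(p\rightarrow p)$, and $\triangle\phi:=\invol\phi\rightarrow\mathbf{0}$. Thus $\phi\leftrightarrow\chi$ is true iff the two values are equal, and $\triangle\phi$ has value $1$ if $\phi$ is true and $0$ otherwise. For maps $g_0,g_1$ and a bit string $u=u_1\ldots u_m$, we put $g_u=g_{u_1}\circ\dots\circ g_{u_m}$. Logarithms are binary, and hardness refers to polynomial-time many-one reductions.
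\end{convention}

\begin{definition}[Stacks]
A \emph{stack} is a triple $\langle D,g_0,g_1\rangle$ where $\varnothing\neq D\subseteq I$ and $g_0,g_1:D\to D$ are injections with disjoint images. A structure on $I$ \emph{defines a stack} if the three components of some stack are first-order definable in it with parameters from $I$.
\end{definition}

Given $e\in D$, the value $g_u(e)$ stores the string $u$. Applying $g_i$ pushes the bit $i$, and applying $g_i^{-1}$ pops it.

\begin{theorem}\label{thm:main}
Let $\Cmc$ be a finite set of rational piecewise linear connectives. Validity in $\KinvG(\Cmc)$, over all fuzzy frames as well as over all crisp frames, is
\begin{enumerate}
\item $\conexp$-complete if $\langle I,\leq,\invol,\Cmc\rangle$ defines a stack;
\item $\pspace$-complete otherwise.
\end{enumerate}
\end{theorem}

\begin{example}[Discounts and margins]\label{ex:half}
Let $h(x)=x/2$. Then $\Box p\leftrightarrow h(\Box q)$ says that $p$ is believed half as firmly as $q$. The maps $h(h(x))=x/4$ and $\invol h(h(x))=1-x/4$ form a stack on $I$, so $\KinvG(\{h\})$ is $\conexp$-complete. A margin is expressed by a shift such as $\max(0,x-\frac1{10})$. By Corollary~\ref{cor:unary} below, finitely many rational shifts keep the logic in $\pspace$.
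\end{example}

\begin{example}[Points of confusion]
In~\cite{BFK}, an agent is confused about $p$ when $p$ and $\invol p$ have the same value, that is, $\frac12$. For rational $c\in(0,1)$, let $\invol_c$ be the involution that exchanges $0$ and $1$, fixes $c$, and is affine on $[0,c]$ and on $[c,1]$. It is the negation of an agent whose point of confusion is $c$. By Corollary~\ref{cor:unary}, $\KinvG(\{\invol_c\})$ is $\pspace$-complete.

Three points of confusion can be harder than two. We have $b(x):=\invol_{1/3}\invol_{1/4}x=\frac{1+2x}{3}$ on $[\frac14,1]$ and $a(x):=\invol b(\invol x)=\frac{2x}{3}$ on $[0,\frac34]$. The maps $a\circ b$ and $b\circ a$ send $[\frac25,\frac35]$ onto $[\frac25,\frac{22}{45}]$ and $[\frac{23}{45},\frac35]$. Hence $\KinvG(\{\invol_{1/3},\invol_{1/4}\})$ is $\conexp$-complete.
\end{example}

We will use some standard facts~\cite{vdD}. Semilinear sets are closed under first-order definitions, and each is a finite union of relatively open convex polyhedra. Both facts also hold with rational coefficients. Moreover, for a semilinear family of equivalence relations there is an $N$ such that each member has either at most $N$ or infinitely many classes. This follows from definable choice and uniform finiteness.

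\section{A growth gap for affine systems}\label{sec:gap}

\begin{definition}[Affine systems]
An \emph{affine system} is a finite set $S$ of affine bijections between non-degenerate closed subintervals of $I$ that is closed under inverses and contains the identity of $I$. A \emph{word} over $S$ denotes the partial map that applies its letters from left to right. The \emph{ball} $\Ball(x,r)$ is the set of images of $x$ under words of length at most $r$. A \emph{horseshoe} is a non-degenerate closed interval $J$ with two words that are defined on $J$ and map it onto disjoint subsets of $J$.
\end{definition}

The balls around a point of a horseshoe grow exponentially. The goal of this section is the following strong converse, in which the coefficients may be arbitrary reals.

\begin{theorem}\label{thm:gap}
Let $S$ be an affine system without a horseshoe. There is a constant $c$, depending only on $|S|$, such that $|\Ball(x,r)|\leq2^{(\log r+4)^c}$ for all $x\in I$ and all integers $r\geq1$.
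\end{theorem}

We will separate the points of a ball by a sequence of invariant measures. Each measure contributes a polynomial factor to the size of the ball, and the sequence has polylogarithmic length. Throughout the section, $S$ has no horseshoe.

A \emph{figure} is a finite formal disjoint union of open subintervals of $I$. Two figures are equivalent if, after finitely many points are deleted from each, there is a bijection between them given by a word on each remaining interval. The equivalence classes form a commutative monoid $\mathbb{T}$ under disjoint union. We write $\alpha\leq\beta$ if $\alpha+\gamma=\beta$ for some $\gamma$. We write $\langle x,y\rangle$ for the class of the open interval between $x$ and $y$, which is $0$ iff $x=y$.

\begin{lemma}\label{lem:measure}
For every non-zero $\alpha\in\mathbb{T}$, there is an additive map $\mu:\mathbb{T}\to[0,\infty]$ with $\mu(\alpha)=1$.
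\end{lemma}
\begin{proof}
Tarski's theorem~\cite[Theorem~9.1]{Wagon} states that, in any commutative monoid, such a $\mu$ exists unless $(n+1)\alpha\leq n\alpha$ for some $n$. Suppose this inequality holds. Then $n\geq1$, and iteration gives $2n\alpha\leq n\alpha$. So there are a non-empty figure $Y$, a finite set $F\subseteq Y$, and injections $f_0,f_1:Y\setminus F\to Y$ with disjoint images that are given by words on the components of $Y\setminus F$.

For a bit string $u$, the map $f_u$ is defined outside a finite set $F_u$. For $|u|=m$, call the $f_u$-images of the components of $Y\setminus F_u$ \emph{$m$-tiles}. All $m$-tiles are pairwise disjoint, so each point of $F$ cuts at most one of them. Their number $p_m$ therefore satisfies $p_{m+1}\leq2(p_m+|F|)$. Hence $2^m\leq p_m\leq A2^m$ for a constant $A$, and $\sum_{|u|=m}|F_u|\leq A2^m$.

Fix $m$ with $2^{m-1}\geq2A+2$. Call an $m$-tile \emph{bad} if it meets $F_u$ for at least half of the strings $u$ of length $m$, and \emph{good} otherwise. At most $2A$ tiles are bad, so good tiles exist. A good tile misses $F_u$ for more than $2^{m-1}$ strings $u$. Each corresponding $f_u$ maps it by a word into an $m$-tile, and different strings give different tiles. At least two of these tiles are good.

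We obtain a finite directed graph on the good tiles in which every vertex has two outgoing edges with different labels $u$. Choose a tile $T$ in a terminal strongly connected component. Extend two such edges to closed walks at $T$, and repeat the walks so that their lengths agree. They yield different bit strings of equal length, and hence two words mapping $T$ onto disjoint open subintervals of $T$.

The four twofold compositions of these words have disjoint images. The first and third from the left have disjoint closures. Since words have closed domains, the closure of $T$ is a horseshoe, a contradiction.
\end{proof}

Now fix $x_0$ and $r$, and put $V=\Ball(x_0,r)$. A \emph{gap} is an open interval between consecutive points of $V$. Let $\mathcal{I}_0$ be the set of all gaps, and let $\alpha_k$ denote the sum of the classes of the gaps in $\mathcal{I}_k$. If $\mathcal{I}_k\neq\varnothing$, choose $\mu_k$ with $\mu_k(\alpha_k)=1$, and let $\mathcal{I}_{k+1}\subsetneq\mathcal{I}_k$ consist of the gaps in $\mathcal{I}_k$ of $\mu_k$-measure zero. The process ends with $\mathcal{I}_K=\varnothing$ for some $K$.

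\begin{definition}[Levels]
For $k\leq K$, put $x\approx_k y$ if $\langle x,y\rangle\leq n\alpha_k$ for some $n$. The classes of this equivalence relation on $I$ are the \emph{cells of level $k$}. The graph $G_k$ has these cells as vertices. For every $s\in S$ and $x\in\dom s$, the cell of $x$ is joined to the cell of $s(x)$ by an edge labelled $s$.
\end{definition}

Cells are intervals, possibly single points. Each level refines the previous one, and $\approx_K$ is equality. If $x\approx_k y$, then $\mu_k\langle x,y\rangle<\infty$. If $x\approx_{k+1}y$, then $\mu_k\langle x,y\rangle=0$. By induction on $k$, two points of $V$ are $\approx_k$-equivalent iff all gaps between them belong to $\mathcal{I}_k$. Thus
\begin{equation}\label{equ:refine}
\text{for }x,y\in V:\qquad x\approx_{k+1}y\quad\text{iff}\quad x\approx_k y\text{ and }\mu_k\langle x,y\rangle=0.
\end{equation}

For $x,y\in\dom s$ we have $\langle x,y\rangle=\langle s(x),s(y)\rangle$. So each cell has at most one outgoing edge labelled $s$, and each such edge has a reverse edge labelled $s^{-1}$.

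Call an $s$-edge from $C$ to $C'$ \emph{regular} if $C\subseteq\dom s$ and $C'\subseteq\dom s^{-1}$. In this case, $s$ maps $C$ affinely onto $C'$. Otherwise, call the edge \emph{singular}. Then $C$ contains an endpoint of $\dom s$, or $C'$ contains an endpoint of $\dom s^{-1}$. In both cases, the edge leads from the cell of $t$ to the cell of $s(t)$ for an endpoint $t$ of $\dom s$. So every level has at most $2|S|$ singular edges.

\begin{lemma}\label{lem:cost}
Let $N_k$ be the number of cells of level $k$ that meet $V$. Then $N_{k+1}\leq2(2r+1)^{2|S|}N_k$ for $k<K$.
\end{lemma}
\begin{proof}
Let $h(x)$ be the signed $\mu_k$-measure of the interval from the midpoint of the level-$k$ cell of $x$ to $x$. This is a real number. A regular edge sends midpoint to midpoint, so along it $h(s(x))=\pm h(x)$. Along a singular edge $e$, we have $h(s(x))=\pm h(x)+c_e$ for a constant $c_e$. Hence every value of $h$ on $V$ has the form $\pm h(x_0)+\sum_e n_ec_e$ with integers $|n_e|\leq r$. By~\eqref{equ:refine}, the level-$(k+1)$ cell of $x\in V$ is determined by its level-$k$ cell and by $h(x)$.
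\end{proof}

\begin{lemma}\label{lem:levels}
$K\leq(\log r+4)^M$, where $M=2(2|S|+1)^2$.
\end{lemma}
\begin{proof}
Call $x_0$ and the endpoints of the domains of the maps in $S$ \emph{marked}. A \emph{link} is a triple $(t,w,t')$ with $t,t'$ marked and $w$ a word. Its length is $|w|$. It \emph{holds at $k$} if $w$ labels a path in $G_k$ from the cell of $t$ to the cell of $t'$. A link that holds at $k+1$ also holds at $k$. A link \emph{breaks at $k$} if it holds at $k$ but not at $k+1$.

For each $k<K$, some link of length at most $2r$ breaks at $k$. Indeed, take a gap in $\mathcal{I}_k\setminus\mathcal{I}_{k+1}$, write its endpoints as $w(x_0)$ and $w'(x_0)$ with $|w|,|w'|\leq r$, and consider $(x_0,ww'^{-1},x_0)$. Let $\ell_k$ be the least length of a link that breaks at $k$. Let $a_k$ be the least natural number with $\ell_k<2^{a_k}$. Then $0\leq a_k\leq\log r+2$.

Call a link \emph{$k$-regular} if it holds at $k$ and its path in $G_k$ has only regular edges. Then $w$ maps the cell of $t$ affinely onto the cell of $t'$. There are at most two such bijections, so $w(t)$ has at most two possible values for given $t,t'$. The link holds at $j\geq k$ iff $w(t)\approx_j t'$. Consequently, \emph{there are at most $M$ levels at which a $k$-regular link breaks}.

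Call $i$ a \emph{record for $k$} if $k\leq i<K$ and $a_i\leq a_j$ whenever $k\leq j\leq i$. We claim that at every record $i$ for $k$, some $k$-regular link breaks. Let $\lambda$ be a link of length $\ell_i$ that breaks at $i$. It holds at $k$. If it is $k$-regular, we are done. Otherwise $a_i\geq1$, and cutting its path in $G_k$ at the singular edges writes it as a concatenation
\[
\lambda=\lambda_0\,e_1\,\lambda_1\cdots e_m\,\lambda_m.
\]
Here the links $\lambda_j$ are $k$-regular, possibly of length zero. Each $e_j$ is a link of the form $(t,s,s(t))$, so it holds at every level.

Since $i$ is a record, no link shorter than $2^{a_i-1}$ breaks at a level in $[k,i]$. Since $\ell_i<2^{a_i}$, at most one $\lambda_j$ has length at least $2^{a_i-1}$. So all factors, except possibly one $\lambda_j$, hold at both $i$ and $i+1$. A path is determined by its label and either of its ends. Therefore, at each of these two levels, $\lambda$ holds iff this $\lambda_j$ does. Thus $\lambda_j$ breaks at $i$, which proves the claim.

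It follows that every $k<K$ has at most $M$ records. Let $\mathcal{R}_k$ be the multiset of the values $a_i$ at the records for $k$. These multisets are pairwise different. Indeed, let $k<k'$ and $a=\min\{a_j\mid k\leq j<k'\}$. Every record for $k'$ with value $a$ is a record for $k$, and $k$ has a further such record in $[k,k')$. So $a$ occurs more often in $\mathcal{R}_k$ than in $\mathcal{R}_{k'}$. There are at most $(\log r+4)^M$ multisets of size at most $M$ over the possible values.
\end{proof}

Since $N_0=1$ and $N_K=|V|$, Lemmas~\ref{lem:cost} and~\ref{lem:levels} give
\[
\log|V|\leq\bigl(1+2|S|\log(2r+1)\bigr)(\log r+4)^M.
\]
This proves Theorem~\ref{thm:gap}.

\section{From connectives to affine systems}\label{sec:structure}

The criterion in Theorem~\ref{thm:main} allows arbitrary first-order definitions with parameters. For the lower bound, we need definitions that modal formulas can imitate. In this section, $\Xmc$ is any finite family of rational semilinear relations on $I$. For a set $Y$ of pairs of tuples, we write $Y_c=\{a\mid(a,c)\in Y\}$ for its fibre over $c$.

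\begin{definition}[Constructible relations]
The \emph{constructible} relations are generated from $\leq$, $<$, the members of $\Xmc$, and their complements by conjunction, disjunction, existential quantification, and \emph{fibrewise closure}. The last operation sends $Y$ to $\{(a,c)\mid a\in\overline{Y_c}\}$. Variables may be permuted, identified, or added. No parameters are allowed.
\end{definition}

Constructible relations are rational semilinear and definable in $\langle I,\leq,\Xmc\rangle$.

\begin{definition}[Simple relations]
Let $S$ be a rational affine system, that is, one whose maps have rational graphs. A relation on $I$ is \emph{$S$-simple} if it is a Boolean combination of conditions `$x\lhd c$' and `$y\in\dom s$ and $x\lhd s(y)$', where $c$ is rational, $s\in S$, and ${\lhd}\in\{<,=,>\}$.
\end{definition}

\begin{theorem}\label{thm:structure}
At least one of the following holds.
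\begin{enumerate}
\item[(a)] There are $d\geq2$ and a constructible $Y\subseteq I^{d+1}\times I^m$ such that all fibres $Y_c$ have dimension at most $d$, and some fibre contains a non-empty relatively open subset of a hyperplane $x_{d+1}=\lambda_0+\lambda_1x_1+\dots+\lambda_dx_d$ with $\lambda_1\lambda_2\neq0$.
\item[(b)] There is a rational affine system $S$ such that all members of $\Xmc$ are $S$-simple, and some constructible $\rho\subseteq I^2$ is the union of the graphs of the maps in $S$ and a finite set.
\end{enumerate}
\end{theorem}

The distinction between trivial and group-like behaviour is familiar from o-minimality~\cite{MRS,PS}. What we need in addition is that the witnesses $Y$ and $\rho$ are constructible. We obtain them from the following notion.

A \emph{slice} $X_c\subseteq I^K$ of $X\in\Xmc$ is obtained by fixing the coordinates outside a non-empty set $K$ to real values $c$. Given a partition of $K$ into non-empty parts $A,B$ and a box $U=U_A\times U_B$, we view $X_c\cap U$ as a matrix of zeros and ones, with rows indexed by $U_A$ and columns by $U_B$. The slice \emph{splits at} $a\in I^K$ if this matrix has finitely many distinct rows for some partition and some box that is a neighbourhood of $a$ in $I^K$. Let $Z_c$ be the set of points at which $X_c$ does not split.

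A set is \emph{binary} if it is a Boolean combination of linear inequalities, with real coefficients, in at most two variables each. It is \emph{locally binary at $a$} if it agrees with a binary set near $a$.

\begin{lemma}\label{lem:split}
Fix $X\in\Xmc$ and $K$.
\begin{enumerate}
\item The relation $\{(a,c)\mid a\in Z_c\}$ is constructible.
\item Near a point of $I^K\setminus Z_c$, the slice $X_c$ is a Boolean combination of slices of $X$ on proper subsets of $K$.
\item Suppose $X_c$ has a binary description near $a\in Z_c$. Join $i,j\in K$ if an inequality of the description has non-zero coefficients at $x_i$ and $x_j$ and its two sides are equal at $a$. Then the resulting graph on $K$ is connected.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) There is an $N$ such that all the matrices above have at most $N$ or infinitely many distinct rows. Having more than $N$ distinct rows is an existential condition on $c$ and the two corners of a closed box, stated using $\leq$, $X$, and the complement of $X$. It is preserved when the box grows. So $a\in Z_c$ iff, for each partition, $(a,a)$ lies in the closure of the set of such pairs of corners.

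(2) A matrix with finitely many distinct rows has finitely many distinct columns. The set of indices of the rows equal to a given row is a Boolean combination of columns. Hence $X_c\cap U$ is a Boolean combination of rows and columns, and these are slices restricted to boxes.

(3) Otherwise, partition $K$ into $A$ and $B$ with no edge between them. Every inequality involving both parts has a constant truth value near $a$, so $X_c$ splits at $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
\emph{Case 1: some $X\in\Xmc$ is not binary.} Choose a minimal $K$ on which $X$ has a non-binary slice. For any slice $X_c$ on $K$, let $Z'_c$ be the set of points at which it is not locally binary. Minimality and Lemma~\ref{lem:split}(2) give $Z'_c\subseteq Z_c$. By Lemma~\ref{lem:split}(3), $Z_c\setminus Z'_c$ is locally contained in finitely many lines. By compactness, $Z'_c\neq\varnothing$ whenever $X_c$ is not binary.

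Consider such a $c$, and write $X_c$ as a union of relatively open faces of a finite hyperplane arrangement. Suppose it has a binary description near some point of a face $Q$. After moving the point slightly within $Q$, we may assume that all hyperplanes of the description that pass through it contain $Q$, and discard the others. The germs of $X_c$ at the points of $Q$ are translates of each other, so this description is correct near every point of $Q$. Thus $Z'_c$ is a union of faces, and finitely many binary hyperplanes describe $X_c$ near all points outside $Z'_c$.

Let $P$ be a face of maximal dimension in $Z'_c$, let $H$ be its affine hull, and let $a\in P$. In a small ball around $a$, the sets $Z'_c$, $P$, and $H$ coincide. Suppose $H$ were an intersection of binary hyperplanes. Form a new arrangement from these and the finitely many hyperplanes just found. Within the ball, membership in $X_c$ is locally constant on each face of the new arrangement, and hence constant by convexity. Then $X_c$ is locally binary at $a$, a contradiction.

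So $H$ is not an intersection of binary hyperplanes. In particular, $\dim H\geq2$, and therefore $\dim Z_c=\dim H$. Choose $c$ so that $d=\dim H$ is maximal. Then all the sets $Z_{c'}$ have dimension at most $d$. Parametrise $H$ by $d$ of the coordinates. Some other coordinate depends on at least two of them. Projecting all the sets $Z_{c'}$ to these $d+1$ coordinates gives (a).

\emph{Case 2: all members of $\Xmc$ are binary.} Let $\rho$ be the closure of the set consisting of the diagonal and all pairs $(a_i,a_j)$ with $a\in Z_c$ and $i,j\in K$, taken over all slices of all members of $\Xmc$. This relation is constructible and symmetric. Apply Lemma~\ref{lem:split}(3) to fixed binary descriptions of the members of $\Xmc$. The inequalities that produce edges do not involve $c$. So $\rho$ is contained in finitely many lines, none of them horizontal or vertical. Its maximal non-degenerate segments are therefore the graphs of a rational affine system $S$, and only finitely many points of $\rho$ remain. In particular, $\rho$ is $S$-simple.

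Induction on $|K|$, using Lemma~\ref{lem:split}(2), gives the following.
\begin{itemize}
\item[$(*)$] Near any $a\in I^K$, a slice on $K$ is a Boolean combination of slices on sets $K'\subseteq K$ such that $(a_i,a_j)\in\rho$ for all $i,j\in K'$.
\end{itemize}

Let $X\in\Xmc$. Every $S$-simple set is a finite union of convex $S$-simple sets. We show by induction on $\dim P$ that $X\cap P$ is $S$-simple for every convex $S$-simple set $P$. Taking the whole cube for $P$ then gives (b). The case of a point is clear.

Let $K$ consist of the coordinates that are not constant on $P$. Call $i,j\in K$ \emph{tied} if $x_i$ is an affine function of $x_j$ on $P$. Let $P_0$ be the set of $a\in P$ with $(a_i,a_j)\in\rho$ for some $i,j\in K$ that are not tied. It is $S$-simple and has smaller dimension than $P$. By $(*)$, near any $a\in P\setminus P_0$, the set $X\cap P$ is defined within $P$ by semilinear conditions on single coordinates from $K$. So, near $a$, its boundary $F$ relative to $P$ lies in the union of the hyperplanes $x_i=a_i$ with $i\in K$.

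Write $F\setminus P_0$ as a finite union of relatively open convex rational polyhedra. By the preceding observation, each of them lies in a hyperplane $x_i=c$ with $i\in K$, and this $c$ must be rational. Adding the intersections of these hyperplanes with $P$ to $P_0$, we obtain an $S$-simple set $P_1\supseteq F$ of smaller dimension than $P$. By induction, $X\cap P_1$ is $S$-simple. The set $P\setminus P_1$ is a finite union of convex $S$-simple sets that miss $F$. Each of them lies inside $X$ or is disjoint from it.
\end{proof}

In case (b), the individual maps of $S$ need not be available without parameters. The periodic points of a horseshoe supply enough constants to isolate them.

\begin{lemma}\label{lem:stack}
If (b) holds and $S$ has a horseshoe, then there is a stack whose domain and graphs are constructible.
\end{lemma}
\begin{proof}
Every element of a finite constructible subset of $I$ forms a constructible singleton. Indeed, if the set has $N$ elements, we can ask for the $i$th of $N$ increasing members.

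Let $g_0,g_1$ form a horseshoe on $J$. Replace them by their squares, so that they are increasing contractions. Then replace $J$ by the interval between their fixed points $p_0,p_1$. Some relational power $\sigma$ of $\rho$ contains both graphs. It is constructible and consists of finitely many points and closed segments, none horizontal or vertical.

The closure of the off-diagonal part of $\sigma$ meets the diagonal in a finite set containing $(p_0,p_0)$ and $(p_1,p_1)$. So $p_0$ and $p_1$ are constructible. The $\sigma$-image of a point is finite, so all points $g_u(p_i)$ are constructible too. Hence so are all intervals $J_u=g_u(J)$.

For all $x\in J$ outside a finite set $F$, the relation $\sigma\cap(J\times I)$ coincides with the graph of $g_i$ near $(x,g_i(x))$, for $i=0,1$. An infinite bit string determines a point of $J$, namely the intersection of the intervals $J_u$ over its prefixes $u$. This assignment is continuous and injective. Let $\Lambda_k$ consist of the points determined by suffixes of infinite concatenations of the blocks $0^{2k}1$ and $0^{2k+1}1$. The sets $\Lambda_k$, $k\geq1$, are compact and pairwise disjoint, so we can fix one that misses $F$.

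By compactness, there is an $m$ such that $\sigma\cap(J_u\times J_{iu})$ is exactly the graph of $g_i$ on $J_u$ whenever $|u|\geq m$ and $J_u$ meets $\Lambda_k$. Put
\[
h_0=g_{0^{2k}1},\qquad h_1=g_{0^{2k+1}1},\qquad D=\bigcup_{|u|=m}h_u(J).
\]
The maps $h_0,h_1$ send $D$ into itself. Their images are disjoint because neither block is a prefix of the other. Their graphs on $D$ are finite unions of compositions of the constructible graphs just obtained.
\end{proof}

\section{Complexity}\label{sec:complexity}

Fix $\Cmc$, and let $\Xmc$ consist of the graphs of $\invol$, $\wedge$, $\rightarrow$, and the members of $\Cmc$. The structures $\langle I,\leq,\Xmc\rangle$ and $\langle I,\leq,\invol,\Cmc\rangle$ define the same relations. We begin with the lower bound, for which one reduction serves both classes of frames.

\begin{definition}
A formula $\alpha$ \emph{expresses} $Y\subseteq I^n$ in the distinct variables $\bar p$ if both conditions below hold. The formula may contain further variables.
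\begin{itemize}
\item In every model, $v(\bar p,w)\in Y$ whenever $\alpha$ is true at $w$.
\item Every tuple in $Y$ equals $v(\bar p,w)$ for some state $w$ of a crisp model at which $\alpha$ is true.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:express}
Every constructible relation is expressed by a formula.
\end{lemma}
\begin{proof}
The graph of a connective $f$ is expressed by $q\leftrightarrow f(\bar p)$, and $\leq$ by $p\rightarrow q$. Prefixing $\invol\triangle$ gives their complements. Disjunction is expressed by $\vee$. Projection only changes the list of designated variables, and so does adding a fresh variable. Identification of variables reduces to conjunction with an equality and projection.

For the other operations, we copy values to successors. Let $\kappa(\bar p)$ be the conjunction of
\[
(l\rightarrow\Box l)\wedge(\lozenge l\rightarrow l)\qquad\text{for all }l\in\{p,\invol p\},\ p\in\bar p.
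\]
Suppose $\kappa(\bar p)$ is true at $w$ and $r=R(w,w')>\frac12$. Then $v(\bar p,w')=v(\bar p,w)$. Indeed, choose $l\in\{p,\invol p\}$ with value $x\leq\frac12$ at $w$, and let $y$ be its value at $w'$. From $r\wedge y\leq x$ we get $y\leq x$, and then $x\leq(r\rightarrow y)=y$. Conversely, $\kappa(\bar p)$ is true at a state of a crisp model whose successors all agree with it on $\bar p$.

If $\alpha$ and $\beta$ express two relations in $\bar p$, it follows that $\kappa(\bar p)\wedge\lozenge\triangle\alpha\wedge\lozenge\triangle\beta$ expresses their intersection. Here and below, the required crisp model is obtained by adding a new root to a disjoint union of crisp models.

Next, let $\alpha$ express $Y\subseteq I\times I^n$ in $q,\bar p$, and suppose that all fibres $Y_c\subseteq I$ are downward closed. We claim that the fibrewise closure is expressed by
\[
\kappa(\bar p)\wedge\lozenge\triangle\alpha\wedge\bigl(q\rightarrow\lozenge(\triangle\alpha\wedge q)\bigr)\wedge\bigl(\invol q\leftrightarrow\Box(\triangle\alpha\rightarrow\invol q)\bigr).
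\]
If $b\in\overline{Y_c}$, take successors realising values $b_j\in Y_c$ with $b_j\leq b$ and $b_j\to b$.

Conversely, let the formula be true at $w$, with $v(q,w)=b$ and $v(\bar p,w)=c$. The second conjunct gives $Y_c\neq\varnothing$, which settles the case $b=0$. For $0\leq b'<b$, it suffices to find a state $w'$ with $R(w,w')>\frac12$ at which $\alpha$ is true and $q$ exceeds $b'$. If $b>\frac12$, the third conjunct provides it. If $b\leq\frac12$, the fourth provides a state $w'$ with
\[
\tfrac12\leq1-b\leq\bigl(R(w,w')\rightarrow v(\triangle\alpha\rightarrow\invol q,w')\bigr)<1-b'.
\]
An implication with value below $1$ equals its consequent and is smaller than its antecedent. So $w'$ is as required, and the claim follows. Upward closed fibres are handled by reflecting the coordinate with $\invol$.

For a general fibrewise closure, let $Y'_c$ be the set of pairs of tuples $(l,u)$ such that $l\leq x\leq u$ coordinatewise for some $x\in Y_c$. This set is downward closed in each $l_i$ and upward closed in each $u_i$. Closing it in one coordinate preserves these properties. Close it in each of these coordinates in turn, obtaining $Y''_c$.

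If $(a,a)\in Y''_c$, then $(a,a)\in\overline{Y'_c}$, so $a\in\overline{Y_c}$. If $a\in\overline{Y_c}$, then $Y'_c$ contains the product of the intervals $[0,a_i)$ and $(a_i,1]$, where an empty factor is replaced by $\{a_i\}$. Hence $(a,a)\in Y''_c$. So the fibrewise closure of $Y$ is obtained from $Y''$ by identifying $l$ with $u$.
\end{proof}

The next proof combines two classical devices: the simulation of stack machines by piecewise linear maps~\cite{KCG} and the repeated squaring of a transition relation~\cite{SM}.

\begin{proposition}\label{prop:hard}
Suppose that case (a) of Theorem~\ref{thm:structure} holds, or that case (b) holds and $S$ has a horseshoe. Then $\langle I,\leq,\Xmc\rangle$ defines a stack, and validity over either class of frames is $\conexp$-hard.
\end{proposition}
\begin{proof}
Fix a nondeterministic machine with two binary stacks that accepts a $\nexp$-complete language in time $2^{\pi(n)}$, for a polynomial $\pi$. It is obtained from a Turing machine by storing the two halves of the tape, with coded end markers. We may assume that no run tries to pop an empty stack and that accepting states can idle.

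Let $\Gamma_0,\Gamma_1$ be constructible binary relations with additional arguments $z$. Code a configuration by two truth values, one per stack, and a tuple of zeros and ones for the control state. Simulate pushing $i$ by $\Gamma_i$ and popping $i$ by its converse. This gives a fixed constructible transition relation.

If $\alpha$ expresses a relation between configurations $\bar p$ and $\bar q$, with additional arguments $\bar z$, then its square is expressed in $\bar x,\bar x',\bar z$ by
\[
\kappa(\bar x,\bar y,\bar x',\bar z)\wedge\Box\triangle\alpha\wedge\lozenge\triangle\bigl((\bar p\leftrightarrow\bar x)\wedge(\bar q\leftrightarrow\bar y)\bigr)\wedge\lozenge\triangle\bigl((\bar p\leftrightarrow\bar y)\wedge(\bar q\leftrightarrow\bar x')\bigr).
\]
Here $\bar x,\bar y,\bar x'$ are fresh, and $\leftrightarrow$ is applied coordinatewise. Since $\alpha$ occurs only once, $\pi(n)$ squarings give a formula of polynomial length.

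For a given input, we can thus express the following relation $\Acc(e,z)$ in polynomial time: starting with both values equal to $e$, the simulation can push the initial stack contents and then accept in $2^{\pi(n)}$ steps.

Let $\langle D,g_0,g_1\rangle$ be a stack and $e\in D$. If each $\Gamma_i$ at $z$ \emph{contains} the graph of $g_i$ and the machine accepts, then $\Acc(e,z)$ holds. If each $\Gamma_i$ at $z$ is \emph{contained in} the graph of $g_i$ and $\Acc(e,z)$ holds, then the machine accepts. Indeed, by induction along the simulation, a stack with content $u$ is represented by $g_u(e)$, and only its top bit can be popped.

In case (b), take the stack of Lemma~\ref{lem:stack}. The machine accepts iff $\Acc(e)$ holds for some $e\in D$.

In case (a), let $z$ consist of a tuple $c$, a point $a\in I^{d+1}$, the corners of a closed box $U\ni a$, and a value $b>a_{d+1}$. To simplify notation, translate the coordinates so that $a$ is the origin. Let $P(x_1,x_2,y)$ say that $(x_1,x_2,0,\ldots,0,y)\in Y_c\cap U$, and put
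\[
\mathsf{Add}(y,y',y'')\quad\text{iff}\quad\exists x_1\exists x_2\,\bigl(P(x_1,0,y)\text{ and }P(0,x_2,y')\text{ and }P(x_1,x_2,y'')\bigr).
\]
In the original coordinates, the zeros are the variables $a_i$, so this relation is constructible. If $Y_c\cap U$ lies in a non-vertical hyperplane through $a$, then $\mathsf{Add}(y,y',y'')$ implies $y+y'=y''$. If $Y_c\cap U$ contains a neighbourhood of $a$ in the hyperplane from (a), then $\mathsf{Add}(y,y',y+y')$ holds for all small $y,y'$.

Define $\Gamma_0(x,y)$ by $0\leq x\leq b$ and $y+y+y=x$. Define $\Gamma_1(x,y)$ by the existence of a $y'$ with $\Gamma_0(x,y')$ and $y+y'=b$. All sums are written using $\mathsf{Add}$. The intended stack consists of $x/3$ and $b-x/3$ on $[0,b]$. For suitable $z$, both observations about $\mathsf{Add}$ apply, so this stack is definable with parameters.

It remains to exclude unsuitable $z$. There is an $N_0$ such that every $Y_c$ is covered by at most $N_0$ hyperplanes. Call $a$ \emph{generic} for $c$ if it lies on at most one of them and on no vertical one. Under projection to the first $d$ coordinates, the non-generic points are sent into at most $N_0^2$ hyperplanes. So they are sent into the zero set of a non-zero polynomial of degree less than $N=N_0^2+1$. Consider the statement
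\begin{multline*}
\exists c\ \exists^{\geq N}a_1\cdots\exists^{\geq N}a_d\ \exists a_{d+1}:\ \text{there are arbitrarily small boxes }U\ni a\\
\text{such that }\Acc(a_{d+1},c,a,U,b)\text{ for some }b>a_{d+1}.
\end{multline*}
It arises from $\Acc$ by a fixed number of the operations in Lemma~\ref{lem:express}. The phrase `arbitrarily small' is a fibrewise closure in the corners of $U$.

If the machine accepts, the open piece of hyperplane from (a) witnesses the statement. Conversely, suppose the statement holds. Among the $N$ witnesses for $a_1$, choose one whose substitution leaves the polynomial non-zero, and continue in the same way up to $a_d$. The resulting point $a$ is generic. For small $U$, the set $Y_c\cap U$ is then empty or lies in a non-vertical hyperplane through $a$. So the $\Gamma_i$ are contained in the intended graphs, and the machine accepts.

In both cases, we obtain a formula $\alpha$ in polynomial time. If the machine accepts, $\alpha$ is true somewhere in a crisp model. Otherwise, it is true nowhere in any model. Hence $\invol\triangle\alpha$ is valid iff the machine does not accept.
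\end{proof}

We turn to the upper bounds. Fix a formula $\phi$ of length $n$ and one of the two classes of frames. Accordingly, let $r$ range over $I$ or over $\{0,1\}$. Let $\Sigma_k$ be the set of subformulas of $\phi$ of modal depth at most $k$. Let $T_k\subseteq I^{\Sigma_k}$ be the set of vectors of values realised at states of models. Then $\phi$ is not valid iff $a_\phi<1$ for some $a\in T_n$.

A vector is \emph{coherent} if it respects the propositional connectives. For $b\in T_k$, put $e_{\Box\psi}(r,b)=r\rightarrow b_\psi$ and $e_{\lozenge\psi}(r,b)=r\wedge b_\psi$. Call $(r,b)$ \emph{admissible} for $a\in I^{\Sigma_{k+1}}$ if $a_{\Box\psi}\leq e_{\Box\psi}(r,b)$ for all $\Box\psi\in\Sigma_{k+1}$ and $a_{\lozenge\psi}\geq e_{\lozenge\psi}(r,b)$ for all $\lozenge\psi\in\Sigma_{k+1}$.

\begin{lemma}\label{lem:types}
$T_0$ is the set of coherent vectors. A vector $a$ belongs to $T_{k+1}$ iff it is coherent and, for every $\theta\in\Sigma_{k+1}$ of the form $\Box\psi$ or $\lozenge\psi$, the value $a_\theta$ lies in the closure of $\{e_\theta(r,b)\mid(r,b)\text{ is admissible for }a\}$.
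\end{lemma}
\begin{proof}
The first claim is clear. If $a$ is realised at $w$, every state $w'$ gives an admissible pair with $r=R(w,w')$, and $a_\theta$ is the infimum or supremum of the corresponding values. Conversely, take disjoint models, one for each admissible $(r,b)$, each with a state realising $b$. Join a new root to that state with degree $r$, and evaluate the variables at the root according to $a$. The root realises $a$.
\end{proof}

\begin{proposition}\label{prop:nexp}
Validity in $\KinvG(\Cmc)$ over either class of frames is in $\conexp$.
\end{proposition}
\begin{proof}
We define finite families $\mathcal{L}_k$ of systems of strict and non-strict linear inequalities over $I$ such that $T_k$ is the union of the projections of their solution sets. Write the graph of each connective as a finite union of convex polyhedra. A member of $\mathcal{L}_0$ enforces coherence by choosing one polyhedron for each occurrence of a connective.

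A member of $\mathcal{L}_{k+1}$ does the same for $a$. In addition, for each $\theta$ as in Lemma~\ref{lem:types}, it contains a system $P_\theta$ stating that a pair $(r,b)$ is admissible. This system consists of a member of $\mathcal{L}_k$ for $b$, a choice of polyhedra computing all values $e_{\theta'}(r,b)$, the admissibility inequalities, and a choice of $r$ in the crisp case. We also add a second copy of $P_\theta$ in which strict inequalities are made non-strict and $e_\theta=a_\theta$ is required. All these systems share only the variables $a$.

Fix $a$. If the solution set of $P_\theta$ is non-empty, its closure is the solution set of the non-strict version, by convexity. This closure is compact. So both copies are solvable iff $a_\theta$ lies in the closure of the values of $e_\theta$ on the solutions of $P_\theta$. Closure commutes with finite unions, so Lemma~\ref{lem:types} shows that $\mathcal{L}_{k+1}$ is as required.

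A member of $\mathcal{L}_{k+1}$ consists of at most $2n$ copies of members of $\mathcal{L}_k$ and polynomially many other inequalities. Hence a member of $\mathcal{L}_n$ can be guessed in exponential time. We add $a_\phi<1$ and test solvability by linear programming.
\end{proof}

For the $\pspace$ bound, we use test points in the manner of Ferrante and Rackoff~\cite{FR}. The test points may have exponentially many digits, but Theorem~\ref{thm:gap} gives them short names. The next statement holds for any finite family $\Xmc$ of relations.

\begin{proposition}\label{prop:pspace}
Let $S$ be a rational affine system without a horseshoe, and let all members of $\Xmc$ be $S$-simple. Then $\langle I,\leq,\Xmc\rangle$ defines no stack. Moreover, the truth of a first-order sentence in this structure can be decided in space polynomial in the height of its syntax tree and the logarithm of its length.
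\end{proposition}
\begin{proof}
Let $W_q$ be the set of partial maps with non-degenerate domains given by words of length at most $2^q$. Then $W_0=S$, and $W_{q+1}$ consists of the non-degenerate compositions of two members of $W_q$.

If $x$ is an endpoint of the domain of a word, some prefix of the word sends $x$ to an endpoint $t$ of the domain of a map in $S$. So the two endpoints of the domain of $g\in W_q$ and their images lie in the union of the balls $\Ball(t,2^q)$. These four points determine $g$. By Theorem~\ref{thm:gap},
\[
|W_q|\leq\bigl(2|S|\cdot2^{(q+4)^c}\bigr)^4.
\]

Let $E_0$ consist of the constants in the $S$-simple descriptions of the members of $\Xmc$, together with the domain endpoints and isolated fixed points of the members of $W_0$. Let $E_{q+1}$ consist of the images of $E_q$ under $W_q$, together with the domain endpoints and isolated fixed points of the members of $W_{q+1}$. Then $0,1\in E_q\subseteq E_{q+1}$, and $\log|E_q|$ is bounded by a polynomial in $q$. Call a relation \emph{$q$-simple} if it is a Boolean combination of conditions `$x\lhd c$' with $c\in E_q$ and `$y\in\dom g$ and $x\lhd g(y)$' with $g\in W_q$.

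\emph{Eliminating a quantifier.} Let $\psi(z,\bar y)$ be $q$-simple. Its \emph{critical terms} are the elements of $E_q$ and the terms $g(y)$ with $g\in W_q$ and $y\in\bar y$. The set $W_q$ is closed under inverses, and $E_q$ contains the domain endpoints and isolated fixed points of its members. So the truth of $\psi$ depends only on which critical terms are defined and on how they and $z$ are ordered. Consequently, the truth of $\exists z\,\psi$ depends only on which critical terms are defined and on their order. If there is a witness $z$, then some average of two critical values, possibly equal, is a witness.

All comparisons of critical terms are $(q+1)$-simple. A comparison of $g(y)$ with $c\in E_q$ is either constant on $\dom g$ or a comparison of $y$ with $g^{-1}(c)$. To compare $g(y)$ with $h(y')$, first compare both with the endpoints of the range of $h$. This decides the matter unless $g(y)$ is interior to that range. In that case, we compare $(h^{-1}\circ g)(y)$ with $y'$, where $h^{-1}\circ g\in W_{q+1}$. Thus every formula of quantifier depth $q$ defines a $q$-simple relation.

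\emph{No stack.} The elimination also works if finitely many real parameters are added to $E_0$. So the graphs of a definable stack $\langle D,g_0,g_1\rangle$ would be $q$-simple for some $q$. As $g_i(x)$ is the unique value related to $x$, it must be critical, so $g_i(x)\in E_q\cup\Ball(x,2^q)$. Fix $e\in D$. The $2^m$ distinct points $g_u(e)$ with $|u|=m$ then lie in the balls of radius $m2^q$ around the finite set $E_q\cup\{e\}$. For large $m$, this contradicts Theorem~\ref{thm:gap}.

\emph{The algorithm.} Let $q$ be the quantifier depth of the sentence. Evaluate it depth-first, letting each quantifier range over the averages of two critical values formed from $W_q$, $E_q$, and the variables already assigned. Store each choice by its \emph{name}, which consists of the variables used and of positions in the lists $W_q$ and $E_q$. Names have polynomial length.

It remains to evaluate atomic formulas from names. Represent numbers by unreduced fractions, and maps by their coefficients and endpoints. The lists $W_{j+1},E_{j+1}$ are computed from $W_j,E_j$ by a fixed logspace transducer. It runs through pairs, performs a constant number of arithmetic operations and comparisons on each, and omits entries equal to earlier ones. Similarly, a logspace transducer computes the value of a variable from its name, the lists, and the earlier values.

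Each stage increases the maximal bit length by at most a constant factor. So all intermediate strings have at most exponential length, and each transducer uses polynomial space. There are polynomially many stages. Their composition is evaluated in polynomial space by recomputing each intermediate bit when it is requested. A final logspace test evaluates the fixed linear description of the atomic formula.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:structure}. Suppose that (a) holds, or that (b) holds with a horseshoe. By Propositions~\ref{prop:hard} and~\ref{prop:nexp}, a stack is definable and validity is $\conexp$-complete.

Otherwise, Proposition~\ref{prop:pspace} applies, and no stack is definable. Lemma~\ref{lem:types} is a first-order definition of $T_{k+1}$ from $T_k$ over $\langle I,\leq,\Xmc\rangle$, of length polynomial in $n$. Unfolding it gives a sentence that says that $\phi$ is valid. This sentence has polynomial height and can be printed in polynomial space. So validity is in $\pspace$. It is $\pspace$-hard because validity in $\KG$ is $\pspace$-hard over both classes of frames~\cite{CMRR}.
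\end{proof}

For unary connectives, the affine system can be read off directly.

\begin{corollary}\label{cor:unary}
Let $\Cmc$ be a finite set of unary rational piecewise linear connectives. Let $S$ consist of the identity, $\invol$, the closures of the non-constant affine pieces of the members of $\Cmc$, and their inverses. Validity in $\KinvG(\Cmc)$ is $\conexp$-complete if $S$ has a horseshoe, and $\pspace$-complete otherwise. The latter holds if all slopes belong to $\{-1,0,1\}$, and also if $\Cmc$ consists of one continuous involution.
\end{corollary}
\begin{proof}
All graphs are $S$-simple, and a horseshoe of $S$ is a definable stack. So the first claim follows from Proposition~\ref{prop:pspace} and Theorem~\ref{thm:main}. Isometries cannot form a horseshoe. For two continuous involutions, we have $|\Ball(x,r)|\leq2r+1$, which also excludes one.
\end{proof}

The same boundary governs first-order theories. Let $\mathsf{AEXP}(\mathrm{poly})$ be the class of problems decided by alternating machines in exponential time with polynomially many alternations.

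\begin{corollary}
Let $\Xmc$ be a finite family of rational semilinear relations on $I$. The first-order theory of $\langle I,\leq,\Xmc\rangle$ is $\mathsf{AEXP}(\mathrm{poly})$-complete if the structure defines a stack, and $\pspace$-complete otherwise.
\end{corollary}
\begin{proof}
Section~\ref{sec:structure} and the definition of the stack in Proposition~\ref{prop:hard} apply to arbitrary $\Xmc$. So if no stack is definable, Proposition~\ref{prop:pspace} gives the $\pspace$ bound. Hardness follows by coding quantified Boolean formulas with equalities between variables. In every case, the theory reduces to linear real arithmetic, which belongs to $\mathsf{AEXP}(\mathrm{poly})$~\cite{Berman}.

Suppose a stack is definable. That fixed formulas define a stack is a first-order property of their parameters, so we can quantify existentially over suitable parameters. Simulate an alternating two-stack machine as in Proposition~\ref{prop:hard}, coding control states by equalities. Reachability by existential moves alone, and by universal moves alone, has definitions of polynomial length by repeated squaring. Each of the polynomially many phases of a computation is then described by one existential or universal quantification over the configurations at which that phase can end.
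\end{proof}

We close with a remark on Example~\ref{ex:half}. Its stack is given by terms, so the reduction uses no closures and needs only finite crisp models. Its connectives are definable in \L$\Pi\frac12$. Unless $\pspace=\nexp$, this lower bound is therefore incompatible with the $\pspace$ bound stated in~\cite{KS} for modal \L$\Pi\frac12$ over finitely branching frames.

\section{Conclusion}\label{sec:conclusion}

We determined the complexity of validity in every expansion of $\KinvG$ by finitely many rational piecewise linear connectives, over all fuzzy and over all crisp frames. If the connectives can use a truth value as a stack, validity is $\conexp$-complete. If they cannot, they reduce to an affine system whose orbits grow at most quasi-polynomially, and validity is $\pspace$-complete.

Three questions remain open. First, we have not shown that the criterion is decidable when $\Cmc$ is the input. Horseshoes can be found by enumerating words, but we know no general way to certify their absence. Second, we do not know whether the bound in Theorem~\ref{thm:gap} can be made polynomial for rational systems. Third, one may consider semialgebraic connectives, such as the hedge $x^2$. Our proof of the growth gap uses that there are only two affine bijections between two intervals, and our algorithm uses that long compositions have manageable coefficients. Both steps would need a replacement.

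\end{document}
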